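# Near-Tight Reductions to Single-State Minimization for Every Transition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every transition-cost matrix and up to a logarithmic factor, how many calls to a single-state minimization (SSM) solver are needed to find a minimum-cost state sequence of length $T$ and its cost. The solver returns the best single state for a time interval, and the caller may add a known side cost. For randomized algorithms the answer is $T(\rho+\min\{T,\sqrt r\})$, where $r$ is the tropical rank of the matrix and $\rho$ is its tropical rank with self-transitions deleted. For non-negative integer costs we also determine, within a factor $1+\varepsilon$, the best approximation ratio attainable with polynomially many calls. These results count calls, not running time. For transition models given by weighted quantifier-free relational constraints, we prove a decidable dichotomy for running time. Inference either reduces in polynomial time to SSM with prescribed pattern counts, or is NP-complete even where that problem is easy.

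## 1 Introduction

We consider hidden-state inference over a state space that is too large to enumerate, but for which a solver can find the best single state for any stretch of observations. Fern [2005] introduced this SSM problem and showed that $O(T^2)$ solver calls suffice when all state changes cost the same. He also showed that charging for each changed state variable makes inference NP-complete even under efficient SSM. We ask what the solver can achieve, and with how many calls, under an arbitrary transition model.

Our main result, stated in Section 3, is one formula for the number of calls. It holds separately for each transition matrix and each length $T\ge4$, within a factor $O(\log T)$, when the solver accepts a known side cost. One term, $T\rho$, is the price of moving between states. The other, $T\min\{T,\sqrt r\}$, is the price of staying in a state for an unknown duration. Thus Fern's quadratic algorithm is optimal for his model, with a positive transition cost, until $T$ reaches the square root of the number of states. Beyond that point the number of calls grows only linearly in $T$.

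First, in Section 4, we give the algorithm. We then prove, in Section 5, that no randomized algorithm can improve on it by more than the logarithmic factor, for any matrix. In Section 6, we show that a different parameter fixes the best approximation ratio of every model with non-negative integer costs. Finally, in Section 7, we classify the transition models defined by weighted relational constraints.

## 2 Problem Setup

The *state space* $\mathcal Y$ has $N\ge2$ elements. A *transition model* is a known real matrix $M$, where $M(a,b)$ is the cost of following state $a$ by state $b$. The observation at time $t$ induces an unknown *atemporal cost* $c_t:\mathcal Y\to\mathbb R$. The cost of a state sequence is

$$C(s_1,\dots,s_T)=\sum_{t=1}^T c_t(s_t)+\sum_{t=2}^T M(s_{t-1},s_t).$$

*Inference* means returning the minimum cost $C^*$ and a sequence attaining it. A *run* is a maximal block of equal consecutive states. *Cut* $i\in\{0,\dots,T\}$ lies between times $i$ and $i+1$, and $c_{(i,j]}=c_{i+1}+\dots+c_j$. We write $\delta(p)$ for the indicator of $p$ and $d_H$ for Hamming distance.

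**Queries.** A *query* consists of cuts $i<j$ and a *side cost* $h:\mathcal Y\to\mathbb R\cup\{\infty\}$ that is not identically $\infty$. The solver returns

$$\min_s\,[\,h(s)+c_{(i,j]}(s)\,]$$

and a minimizing state. Algorithms must work however ties are broken.

Plain SSM is the case $h=0$, so our lower bounds apply to it. Evaluating one $c_t(s)$ is also a query, so the cost of a given sequence can be found with $T$ queries. Until Section 7 we count only queries. The work between queries may take time polynomial in $N$.

## 3 The Two Ranks of a Transition Model

Let $A$ be a matrix over $\mathbb R\cup\{\infty\}$. A list of pairs $(a_1,b_1),\dots,(a_k,b_k)$ is *nonsingular* if $\sum_iA(a_i,b_i)$ is finite and strictly less than $\sum_iA(a_{\pi(i)},b_i)$ for every permutation $\pi\ne\mathrm{id}$. Then the $a_i$ are distinct, the $b_i$ are distinct, and every sublist is nonsingular. The *tropical rank* $\mathrm{rk}(A)$ is the greatest length of such a list [Develin *et al.*, 2005]. It is invariant under transposition.

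Let $M^\circ$ be $M$ with its diagonal replaced by $\infty$, and put

$$r=\mathrm{rk}(M),\qquad \rho=\mathrm{rk}(M^\circ),\qquad B=\min\{T,\lceil\sqrt r\,\rceil\}.$$

**Theorem 1.** *For every $M$ and every $T\ge4$, the following hold with absolute constants.*

*(a) A randomized algorithm that is always correct performs inference with $O(T(\rho+B)\log 2B)$ expected queries.*

*(b) Every randomized algorithm that outputs $C^*$ with probability at least $2/3$ on all inputs makes $\Omega(T(\rho+B))$ expected queries on some input.*

We will use the following elementary facts.

**Lemma 1.**

*(a) Suppose there are reals $p_i$ such that $p_i+A(a_i,b_i)$ is finite and at most $p_j+A(a_j,b_i)$ for all $i,j$, strictly so when $j<i$. Then the list is nonsingular.*

*(b) Every nonsingular list has such reals, with strict inequality for all $j\ne i$.*

*(c) A function $\min_{a\in R}[p(a)+A(a,\cdot)]$ is the minimum of at most $\mathrm{rk}(A)$ of its terms.*

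*(d) Among $k$ pairs with distinct $a_i$, distinct $b_i$, and $a_i\neq b_i$, at least $k/3$ can be chosen that share no state.*

**Proof:** For (a), sum the inequalities with $j=\pi(i)$. Some $i$ has $\pi(i)<i$.

For (b), give the arc $j\to i$ length $A(a_j,b_i)-A(a_i,b_i)$ for $j\neq i$. All cycles have positive length, and this stays true when every arc is shortened by a small $\gamma>0$. Let $p_i$ be the least shortened length of a possibly empty path ending at $i$. Then $p_i\le p_j+A(a_j,b_i)-A(a_i,b_i)-\gamma$.

For (c), take a minimal set of terms with the same minimum. Each is strictly below the others in some column, so (a) applies.

For (d), the arcs $a_i\to b_i$ form disjoint paths and cycles without loops. Take a maximum matching in each. □

**Example 1.** *Fern's simple-transition model (STM) is $M(a,b)=K\delta(a\neq b)$. For $K>0$ the diagonal is nonsingular, so $r=N$. Every $3\times3$ submatrix of $M^\circ$ has at least two finite permutations, all of cost $3K$, so $\rho\le2$. Inference therefore takes $\Theta(T^2)$ queries when $N\ge T^2$, and $T\sqrt N$ queries up to a logarithmic factor otherwise. His counting-transition model is $M=K\,d_H$ on $\{0,1\}^n$. For $K>0$ the pairs $(0x,1x)$ give $\rho\ge N/2$, so reading all $TN$ atemporal costs is optimal up to a constant.*

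**Example 2.** *Fix $k$, and add to an STM on $\{0,1\}^n$ a positive surcharge for changes of between $1$ and $k$ variables. Take a nonsingular list of pairs sharing no state. At most one pair is surcharged, since two could be swapped at no extra cost. Order the others by the $p_i$ of Lemma 1(b). If $j\neq i$ and $p_j\le p_i$, then $(a_j,b_i)$ is surcharged. So the matrix $\prod_{l=1}^k(d_H(a,b)-l)$ is triangular with nonzero diagonal on these pairs. Its ordinary rank is at most $(n+1)^k$, and hence $\rho=O(n^k)$.*

## 4 Inference for Arbitrary Transition Models

We run the Viterbi recursion, storing each message as a minimum of a few shifted rows of $M$ or $M^\circ$. A message combines one term for each possible start of the current run. Learning the terms separately would multiply the rank by the number of terms. The next lemma shows that the two quantities can nearly be added instead.

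**Lemma 2.** *Let $A$ be $M$ or $M^\circ$. Let $f_1,\dots,f_k:\mathcal Y\to\mathbb R$ be unknown, and suppose that one query minimizes $f_j+h$ for any chosen $j$ and $h$. Put $g_j(b)=\min_a[f_j(a)+A(a,b)]$. Then the whole function $\min_jg_j$ can be computed with at most $k+\mathrm{rk}(A)(1+\ln k)$ expected queries, and never more than $k(1+\mathrm{rk}(A))$.*

**Proof:** Start with $\hat g\equiv\infty$ and run one *phase* for each $j$, in uniformly random order. Phase $j$ repeats the following step.

- If $\hat g(b)=\infty$ for some $b$, query $f_j$ with $h=A(\cdot,b)$, and let $a$ be the answer.
- Otherwise query $f_j$ with $h(a)=\min_b[A(a,b)-\hat g(b)]$. The returned value is $\min_b[g_j(b)-\hat g(b)]$. If it is non-negative, end the phase. If not, let $a$ be the answer and let $b$ attain $h(a)$.

A step that does not end the phase is a *success*. It reveals $f_j(a)$ and yields a pair with

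$$f_j(a)+A(a,b)=g_j(b)<\hat g(b).\tag{1}$$

We then replace $\hat g$ by $\min\{\hat g,\ f_j(a)+A(a,\cdot)\}$.

By (1), the pairs of one phase satisfy Lemma 1(a) with $p=f_j(a)$. So a phase has at most $\mathrm{rk}(A)$ successes. When it ends, $\hat g$ is the minimum of the $g_j$ processed so far. This proves correctness and the worst-case bound.

For a set $J$ of indices and $j\in J$, let $n(J,j)$ be the largest number of successes that phase $j$ can have when the earlier phases are exactly $J\setminus\{j\}$. We claim that

$$\sum_{j\in J}n(J,j)\le\mathrm{rk}(A).\tag{2}$$

For each $j\in J$ take a list of pairs attaining $n(J,j)$, and concatenate these lists. Suppose $(a,b)$ comes from $j$ and $(a',b')$ comes from $j'\ne j$. Phase $j'$ had ended when $(a,b)$ was found, so (1) gives

$$f_j(a)+A(a,b)<g_{j'}(b)\le f_{j'}(a')+A(a',b).$$

Thus the concatenation also satisfies Lemma 1(a), which proves (2).

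Given the set $J$ of the first $m$ phases, the last of them is uniform in $J$. It therefore has at most $\mathrm{rk}(A)/m$ expected successes. Sum over $m$ and add one final query per phase. □

**Checkpoints.** Messages through $M^\circ$ have rank at most $\rho$, but they omit runs that are still in progress. Messages through $M$ summarize the whole past, but their rank may be $r$. We compute the second kind once every $B$ steps.

**Proof of Theorem 1(a):** Let $F_t(s)$ be the least cost of a sequence on times $1,\dots,t$ that ends in $s$. Put $H_0=0$. For $1\le t<T$ put

$$H_t(b)=\min_a[F_t(a)+A_t(a,b)],$$

where $A_t=M$ if $B$ divides $t$, and $A_t=M^\circ$ otherwise. For $j<t$ define

$$f_{j,t}(s)=H_j(s)+(t-j-1)M(s,s)+c_{(j,t]}(s).\tag{3}$$

Let $\tau$ be the largest multiple of $B$ less than $t$. Then

$$F_t=\min_{\tau\le j<t}f_{j,t}.$$

Indeed, the term $j=\tau$ covers the sequences that are constant after cut $\tau$. A term $j>\tau$ covers those whose last run starts at cut $j$.

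Once $H_j$ is known, minimizing $f_{j,t}+h$ is a single query. So Lemma 2, with $k\le B$, computes $H_1,\dots,H_{T-1}$ in order. At most $B$ more queries give $C^*=\min_sF_T(s)$. Storing the state $a$ and cut $j$ of every success lets us trace back an optimal sequence. The expected number of queries is at most

$$TB+\Big(T\rho+\Big\lfloor\frac{T-1}{B}\Big\rfloor r\Big)(1+\ln B).$$

If $B=T$ the floor is zero. Otherwise $r\le B^2$, so the term containing $r$ is at most $TB$. □

**Restricted Side Costs.** Arbitrary side costs can be avoided at a polynomial price. An *anchored query* asks for the best run between a given predecessor $a$ and a given successor $b$. Its side cost is

$$M^\circ(a,s)+(j-i-1)M(s,s)+M^\circ(s,b),$$

where either anchor may be omitted. For an STM, this is SSM with at most two states excluded.

**Corollary 1.** *Inference can be done deterministically with $O(T^2\rho^3)$ anchored queries.*

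**Proof:** Run the algorithm with $B=T$ and a fixed phase order. It makes $O(T^2\rho)$ queries. By Lemma 1(c), each $H_j$ with $j\geq1$ is a minimum of at most $\rho$ shifted rows of $M^\circ$. Likewise each $h$ in Lemma 2 is a minimum of at most $\rho$ shifted columns. So at most $\rho^2$ anchored queries answer each query. □

## 5 Lower Bounds for Every Model

We build instances with many tied optimal sequences and then make one of them slightly cheaper. A long query could test many candidates at once, so we add noise that telescopes along every run. A query then sees only the noise at its two cuts.

**Hiding an Improvement.** A *port* is a pair of a state and a cut. An *item* $e$ consists of an entry port $(a_e,i_e)$ and an exit port $(b_e,j_e)$, with $i_e<j_e$. A sequence *uses* $e$ if a run of $a_e$ starts at cut $i_e$ and a run of $b_e$ ends at cut $j_e$. It *avoids* $e$ if no run of $a_e$ starts or ends at $i_e$, and no run of $b_e$ starts or ends at $j_e$.

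**Lemma 3.** *Suppose that atemporal costs $c^0$ and a set $E$ of items satisfy the following conditions.*

1. *All $2|E|$ ports are distinct, and the items with $a_e=b_e$ have distinct pairs $(i_e,j_e)$.*
2. *Every optimal sequence for $c^0$ uses or avoids each item.*
3. *Every item is used by some optimal sequence for $c^0$.*

*Then an algorithm as in Theorem 1(b) makes at least $|E|/18$ expected queries on some input.*

**Proof:** For $x,y\in\{0,\dots,6\}^E$, let $\Delta$ equal $\varepsilon x_e$ at the entry port of $e$, $\varepsilon y_e$ at its exit port, and zero elsewhere. Define the input $(x,y)$ by

$$c_t(s)=c^0_t(s)+\Delta(s,t)-\Delta(s,t-1).$$

Then

$$c_{(i,j]}(s)=c^0_{(i,j]}(s)+\Delta(s,j)-\Delta(s,i).\tag{4}$$

Let $C_0$ be the optimum for $c^0$. Summing (4) over runs shows that a sequence optimal for $c^0$ now costs $C_0+\varepsilon\sum(y_e-x_e)$, where the sum is over the items it uses. Choose $\varepsilon>0$ so small that all other sequences still cost more than $C_0$. Then $C^*=C_0$ on input $(x,x)$, and $C^*=C_0-\varepsilon$ if one coordinate $y_e$ is lowered by one.

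Let the solver break ties by a fixed order on states. Say that a query with cuts $i,j$ and answer $s$ *touches* $e$ in either of two cases:

- $(s,i)$ or $(s,j)$ is a port of $e$;
- $a_e=b_e$ and $(i,j)=(i_e,j_e)$.

By condition 1, a query touches at most three items. Suppose the algorithm makes at most $q$ expected queries on every input, and draw $x$ uniformly from $\{1,\dots,6\}^E$. Some item $e$ is touched on input $(x,x)$ with probability at most $3q/|E|$.

Fix the algorithm's random choices and all coordinates other than $e$. Let $V$ be the set of $v\in\{1,\dots,6\}$ for which $e$ is never touched when $x_e=y_e=v$. We claim that if $v<v'$ lie in $V$, then all inputs with $x_e,y_e\in[v,v']$ produce the same queries and answers.

Assume inductively that these inputs have produced the same answers so far. Their next query is then the same. Since it does not touch $e$ at $v$, equation (4) shows that the objective of each state depends on at most one of $x_e,y_e$, and does so affinely. Call a state *sensitive* if it depends on one of them. At both $v$ and $v'$ the answer is insensitive. It is therefore the first minimizer among the insensitive states, which is the same state with the same value on all these inputs. Each sensitive state loses to it at $v$ and at $v'$, and hence at every value in between. This proves the claim.

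Consequently, lowering $y_e$ from $x_e$ to $x_e-1$ can change the output only if $x_e\notin V$ or $x_e=\min V$. This has probability at most $3q/|E|+1/6$. Correctness requires the output to change with probability at least $1/3$, so $q\ge|E|/18$. □

We now prove Theorem 1(b) with two constructions. In both, a state that is not *allowed* at some time receives a finite cost so large that no optimal sequence visits it then. Unspecified costs of allowed states are zero.

**The Price of Moving.** By Lemma 1(b,d), there are $k\ge\rho/3$ pairs $(a_i,b_i)$ on $2k$ distinct states, and reals $p_i$, such that

$$p_j+M(a_j,b_i)+p'_i\ge0,\qquad\text{where } p'_i=-p_i-M(a_i,b_i),$$

with equality exactly when $i=j$.

Divide time into $\lfloor T/4\rfloor$ blocks of four. The times of a block allow, in order, the sets

$$\{b_1\},\qquad \{a_1,\dots,a_k\},\qquad \{b_1,\dots,b_k\},\qquad \{a_1\}.$$

Leftover times allow only $a_1$. At the second time, $a_i$ costs $p_i-M(b_1,a_i)$. At the third, $b_i$ costs $p'_i-M(b_i,a_1)$.

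The optimal sequences are exactly those that read $b_1,a_i,b_i,a_1$ in each block, with a free choice of $i$ per block. For each block and each $i$, create an item that enters $a_i$ before the second time and exits $b_i$ after the third. Lemma 3 gives $k\lfloor T/4\rfloor/18=\Omega(T\rho)$ queries.

**The Price of Staying.** It remains to prove $\Omega(TB)$. This follows from the first bound if $T<7$ or $\rho\ge r/2$, so assume otherwise.

Take a nonsingular list of length $r$ for $M$. Its off-diagonal pairs form a nonsingular list for $M^\circ$, so more than $r/2$ of its pairs have the form $(s,s)$. Let $Z$ be the set of these states. It has at least two elements, and we allow no states outside it. By Lemma 1(b), there is a function $p$ for which

$$D(a,b)=p(a)+M(a,b)-p(b)-M(b,b)$$

is zero on the diagonal of $Z\times Z$ and at least some $\gamma>0$ off it. The difference $M-D$ is a function of $a$ plus a function of $b$, and can be cancelled through $c^0$. We may therefore treat $D$ as the transition model.

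For $s\in Z$, let $\mathrm{in}(s)=\min_{a\ne s}D(a,s)$ and $\mathrm{out}(s)=\min_{b\neq s}D(s,b)$, with minima over $Z$. Fix a *predecessor* and a *successor* attaining them. Mark each state independently with probability $1/2$, and let $X$ consist of the marked states whose predecessor and successor are unmarked. For some outcome $|X|\ge|Z|/8$. Call the states in $Z\setminus X$ *helpers*, and fix one helper $z$. Put

$$m=\min\big\{\lfloor\sqrt{|X|}\rfloor,\ \lfloor(T-5)/2\rfloor\big\}=\Omega(B),$$

and choose distinct states $s_{uv}\in X$ for $1\le u,v\le m$.

Divide time into blocks of length $2m+5$, with local times $-m-2,\dots,m+2$.

- Times $\pm(m+2)$, and leftover times, allow only $z$.
- All helpers are allowed when $1\le|t|\le m+1$, and none at time $0$. Helper $a$ costs $-D(z,a)$ at time $-m-1$ and $-D(a,z)$ at time $m+1$. This cancels the first and last transitions of the block.
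- State $s_{uv}$ is allowed exactly at times $-u,\dots,v$. It costs $-\gamma/3$ at each of times $-u$ and $v$, and $2\gamma/3-\mathrm{in}(s_{uv})-\mathrm{out}(s_{uv})$ at time $0$.
- The other states of $X$ are never allowed.

Consider an allowed sequence within one block. Its run through time $0$ has some state $s_{uv}$. This run and its two adjacent transitions cost at least zero, with equality only if the run covers all of $-u,\dots,v$.

Charge any earlier run of a state in $X$ with the transition entering it, and any later one with the transition leaving it. No transition is charged twice, and each such run contributes at least $\gamma-2\gamma/3>0$. All remaining transitions are non-negative.

Thus a block costs at least zero, and equality forces its only run in $X$ to be a complete run of one $s_{uv}$. Every $s_{uv}$ attains zero: stay in its predecessor, make the complete run, and then stay in its successor.

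For each block and each $(u,v)$, create an item that enters $s_{uv}$ before time $-u$ and exits it after time $v$. These items have distinct ports and distinct pairs of cuts. Lemma 3 gives

$$m^2\lfloor T/(2m+5)\rfloor/18=\Omega(TB)$$

queries. This completes the proof of Theorem 1. □

## 6 Approximate Inference

In this section all costs are non-negative integers. For $\alpha\ge1$, call a list of pairs *$\alpha$-separated* if some $\theta\ge0$ satisfies

$$M^\circ(a_i,b_i)\le\theta\ \text{ for all } i,\qquad M^\circ(a_i,b_j)>\alpha\theta\ \text{ for all } i\ne j.$$

Let $\mu_\alpha$ be the greatest length of such a list. The pairs $(a,b),(b,a)$ show that $\mu_\alpha\ge2$.

**Theorem 2.** *Let $\alpha\ge1$ and $0<\varepsilon\le1$.*

*(a) If all costs are integers in $[0,W]$ with $W\geq1$, a deterministic algorithm finds a sequence of cost at most $(1+\varepsilon)\alpha C^*$ with $O(\mu_\alpha T^4\varepsilon^{-2}\log N\log 2TW)$ queries.*

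*(b) Suppose a randomized algorithm makes at most $q$ queries and finds a sequence of cost at most $\alpha C^*$ with probability at least $2/3$. Then $q+1=\Omega(\mu_\alpha/\log\mu_\alpha)$, even for $T=2$ and atemporal costs at most $\alpha\max M+1$.*

Consider a family of models whose states and costs have polynomially many bits. Ratio $\alpha$ is impossible with polynomially many queries if $\mu_\alpha$ is superpolynomial. Otherwise ratio $(1+\varepsilon)\alpha$ is possible for every inverse-polynomial $\varepsilon$.

The algorithm rests on the following covering step.

**Lemma 4.** *Let $S\subseteq\mathcal Y$ be unknown. Suppose a test returns a member of $S$ in any given set, or reports that there is none. For any $\theta\ge0$, $O(\mu_\alpha\log N)$ tests find a set $R\subseteq S$ with the following property. Whenever $M^\circ(a,b)\le\theta$ for some $a\in S$, we have $M^\circ(a',b)\le\alpha\theta$ for some $a'\in R$.*

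**Proof:** Write $\mu=\mu_\alpha$, and keep a pool $P$ of unresolved columns, initially $\mathcal Y$. Call a state $a$ *heavy* if $M^\circ(a,b)\le\alpha\theta$ for at least $|P|/(4\mu)$ columns $b\in P$, and *light* otherwise.

If $S$ contains a heavy state, add it to $R$ and delete those columns. Otherwise delete every $b$ that has no light $a$ with $M^\circ(a,b)\le\theta$. All members of $S$ are then light, so the required property holds vacuously for these columns.

In the second case let $P'$ be the surviving pool, and suppose it is nonempty. For each $b\in P'$ choose a light $a_b$ with $M^\circ(a_b,b)\le\theta$. Join distinct $b,b'$ if $M^\circ(a_b,b')\le\alpha\theta$ or $M^\circ(a_{b'},b)\le\alpha\theta$. Each $a_b$ accounts for fewer than $|P|/(4\mu)-1$ edges, so the average degree plus one is less than $|P|/(2\mu)$. Turán's theorem gives an independent set of size at least $2\mu|P'|/|P|$. Its pairs $(a_b,b)$ are $\alpha$-separated, so $|P'|\le|P|/2$.

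Each test therefore removes at least a $1/(4\mu)$ fraction of the pool. Repeat until the pool is empty. □

**Proof of Theorem 2:** (a) Try each guess $U\in\{0,1,2,4,\dots\}$ up to $4TW$, and keep the best sequence found. One guess has $C^*\le U\le2C^*$. For that guess put $\eta=\varepsilon U/(4T)$. Let $\Gamma$ be the set of multiples of $\eta$ in $[0,2U]$, so that $|\Gamma|=O(T/\varepsilon)$.

Define approximate messages, with $f_{j,t}$ as in (3), by

$$H_0=0,\qquad F_t=\min_{0\le j<t}f_{j,t},\qquad H_t(b)=\min_{a\in R_t}[F_t(a)+M^\circ(a,b)].$$

Here $R_t$ is the union, over $\lambda,\theta\in\Gamma$, of the sets that Lemma 4 finds for $S=\{a:F_t(a)\le\alpha\lambda\}$. A test minimizes $F_t$ over a given set. This takes at most $t$ queries and reveals the value of the minimizer, so the query bound follows. Every value $F_t(s)$ is the cost of an actual sequence, recoverable by back pointers.

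Let the runs of an optimal sequence have states $z_1,z_2,\dots$ and end at times $t_1,t_2,\dots$. Let $C_k$ be the cost of its prefix through $t_k$. We claim that

$$F_{t_k}(z_k)\le\alpha\,(C_k+2(k-1)\eta).$$

For $k=1$, use the term $j=0$. For the inductive step, round $F_{t_k}(z_k)/\alpha$ up to $\lambda\in\Gamma$ and $M(z_k,z_{k+1})$ up to $\theta\in\Gamma$. This is possible because $U+2T\eta\le2U$. Lemma 4 gives $H_{t_k}(z_{k+1})\le\alpha(\lambda+\theta)$. Adding the non-negative cost of the next run proves the claim. Hence

$$\min_sF_T(s)\le\alpha(C^*+2T\eta)\le(1+\varepsilon)\alpha C^*.$$

(b) By Lemma 1(d), take $k\ge\mu_\alpha/3$ separated pairs sharing no state. We may assume $\theta\le\max M$. Let $L=\lfloor\alpha\theta\rfloor+1$.

Suppose Alice holds $I\subseteq\{1,\dots,k\}$ and Bob holds $J\subseteq\{1,\dots,k\}$. Let $c_1(a_i)=0$ for $i\in I$, let $c_2(b_j)=0$ for $j\in J$, and let all other atemporal costs be $L$. The sequences $(a_i,b_i)$ with $i\in I\cap J$ cost at most $\theta$, and all others cost more than $\alpha\theta$. So the algorithm finds a common element, if there is one, with probability at least $2/3$. Two further bits verify it.

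For any query, Alice knows the objective on the $a_i$, Bob knows it on the $b_i$, and both know it elsewhere. Each sends the index of their best state and its summed atemporal cost, which lies in $\{0,L,2L\}$. Thus $O(\log 2k)$ bits simulate a query. Deciding whether two subsets of a $k$-element set intersect requires $\Omega(k)$ bits of bounded-error randomized communication [Kalyanasundaram and Schnitger, 1992]. □

**Example 3.** *Let $M(a,b)=\delta(a>b)$ on $\{1,\dots,N\}$. The pairs $(i,i+1)$, listed in decreasing order, satisfy Lemma 1(a) for $M^\circ$ with $p=0$. Exact inference with real atemporal costs therefore takes $\Theta(TN)$ queries. However, $\mu_1=2$. For bounded non-negative integer costs, a $(1+\varepsilon)$-approximation needs a number of queries only logarithmic in $N$.*

## 7 Specializing to Relational Processes

We now turn to running time, for transition models written as relational constraints.

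**Relational Transition Models.** Fix finitely many state predicates of positive arity. A state over $n$ objects is a set of ground facts. A *transition constraint* is a quantifier-free formula without constants or function symbols. It is built from equalities, *old* atoms $P(\bar x)$ evaluated in the earlier state, and *new* atoms $P'(\bar x)$ evaluated in the later state. Horn constraints are a special case.

A model consists of finitely many constraints with rational weights, and a rational $K\ge0$. Its matrix $M_n(a,b)$ is $K\delta(a\ne b)$ plus the total weight of violated ground instances. The model is fixed and $n$ grows.

**A Normal Form.** A *pattern* $Q$ is a finite nonempty set of variables together with a set of old and new atoms on them. It is *mixed* if it has atoms of both kinds. It is *connected* if its variables cannot be split into two nonempty parts with no atom meeting both. For a pair $G$ of states on a common object set, $\hom(Q,G)$ counts the assignments of objects to variables that make all atoms of $Q$ true.

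Expand the violation indicator of each constraint as a multilinear polynomial in its atoms and equalities. After equated variables are merged, the sum of a monomial over all groundings is a count $\hom(Q,\cdot)$. This count is the product of the counts of the connected components of $Q$. Collecting terms gives a computable polynomial $\Pi$ with

$$M_n(a,b)=K\delta(a\ne b)+\Pi(\mathbf h(a,b)),\qquad \mathbf h(G)=(\hom(Q_i,G))_{i=1}^m.$$

Here $Q_1,\dots,Q_m$ are connected and pairwise non-isomorphic. We always include as $Q_1$ the single variable with no atoms, whose count is $n$. The model is *coupled* if $\Pi$ depends on the coordinate of some mixed pattern. This property is decidable from the constraints.

The *type* of a state $s$ is the vector of counts $\hom(Q_i,(s,s))$ over the unmixed $Q_i$. There are $n^{O(1)}$ candidate types. *Typed SSM* minimizes $c_{(i,j]}$ over the states of a given type. In the running-time statements below, observations may forbid states by giving them cost $\infty$. Typed SSM returns $\infty$ if no state of the type has finite cost.

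**Theorem 3.** *Fix a relational transition model.*

*(a) If it is not coupled, inference reduces to typed SSM in time polynomial in $n$, $T$ and the bit length of the costs.*

*(b) If it is coupled, then $\rho(M_n)\ge2^{\Omega(n)}$, so inference needs $T\,2^{\Omega(n)}$ queries for $T\ge4$ and large $n$. Moreover, there is a class of instances with $T=2$ on which atemporal costs and typed SSM are computable in polynomial time, while deciding whether $C^*$ is at most a given bound is NP-complete.*

The main step is to find a Hamming cube inside every coupled model.

**Lemma 5.** *For a coupled model and all large $n$, there are $w=\Omega(n)$ and states $a_x,b_x$ for $x\in\{0,1\}^w$ with the following properties.*

1. *$M_n(a_x,b_y)$ is a strictly increasing function of $d_H(x,y)$.*
2. *All $a_x$ are isomorphic, all $b_y$ are isomorphic, and $a_x\ne b_y$ for all $x,y$.*
3. *The maps $x\mapsto a_x$ and $y\mapsto b_y$ can be computed and inverted in polynomial time.*

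**Proof:** The functions $\hom(Q,\cdot)$ of pairwise non-isomorphic finite relational structures are linearly independent [Lovász, 1967]. To recall why, $\hom(Q,\cdot)$ is the count of injective assignments for $Q$, plus such counts for patterns with fewer variables. The injective counts, evaluated on the patterns themselves, form a triangular matrix with nonzero diagonal when patterns are ordered by number of variables and then number of atoms.

The vectors $\mathbf h(G)$ therefore span $\mathbb R^m$. They also add under disjoint union, since the $Q_i$ are connected.

Let $\mathbf v(G)$ be $\mathbf h(G)$ with its unmixed coordinates set to zero. These vectors span the mixed coordinates. Since the model is coupled, there is a $G$ such that, for $\mathbf v=\mathbf v(G)$, the directional derivative $\partial_{\mathbf v}\Pi$ is a nonzero polynomial. Also choose $G_2,\dots,G_m$ whose vectors $\mathbf h(G_i)$, with the first coordinate deleted, form a basis of $\mathbb R^{m-1}$. Let $d=\deg\Pi$. None of these choices depends on $n$.

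For $\mathbf k=(k_2,\dots,k_m)\in\{0,\dots,d\}^{m-1}$, divide the $n$ objects into four groups:

- $k_i$ disjoint copies of each $G_i$, with their old and new facts;
- one marker object, with one old fact and no new facts;
- $2\ell$ copies of the object set of $G$, where $\ell=\Omega(n)$ does not depend on $\mathbf k$;
- the remaining objects, which occur in no facts.

Let $I$ and $J$ be sets of $\ell$ of the $2\ell$ copies. Place the old facts of $G$ on the copies in $I$, and its new facts on those in $J$. This gives an old state $a_I$ and a new state $b_J$, which differ at the marker. Mixed patterns map into a copy only if it lies in $I\cap J$, so

$$\mathbf h(a_I,b_J)=\mathbf z(\mathbf k)+|I\cap J|\,\mathbf v.$$

The first coordinate of $\mathbf z(\mathbf k)$ is $n$. The others form an invertible affine function of $\mathbf k$.

For all but finitely many $n$, it follows that $\partial_{\mathbf v}\Pi(\mathbf z(\mathbf k))$ is a nonzero polynomial in $\mathbf k$ of degree at most $d$. It is then nonzero at some point of $\{0,\dots,d\}^{m-1}$, which we find by enumeration. For this $\mathbf k$, the polynomial

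$$\psi(j)=\Pi(\mathbf z(\mathbf k)+j\mathbf v)$$

is nonconstant and has degree at most $d$. Put $w=\lfloor\ell/d\rfloor$. Since $\psi'$ has fewer than $d$ roots, $\psi$ is strictly monotone on some interval $[j_0,j_0+w]\subseteq[0,\ell]$ with integer ends.

Group $2w$ of the copies into $w$ pairs. Let $I(x)$ contain one copy from each pair, selected by the corresponding bit of $x$. Define $J(y)$ in the same way if $\psi$ decreases, and with complemented bits if it increases. Complete $I(x)$ and $J(y)$ by two fixed sets of $\ell-w$ of the other copies, having exactly $j_0$ copies in common.

Then $|I(x)\cap J(y)|$ is $j_0+w-d_H(x,y)$ in the decreasing case and $j_0+d_H(x,y)$ in the increasing case. This gives property 1 for $a_x=a_{I(x)}$ and $b_y=b_{J(y)}$. Permuting copies gives the isomorphisms in property 2. Since $\mathbf v\ne0$, $G$ has both old and new facts, so the bits can be read off the states. □

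**Proof of Theorem 3:** (a) Here $M_n(a,b)=K\delta(a\ne b)+\Lambda(u,u')$, where $u,u'$ are the types of $a,b$ and $\Lambda$ is computable in polynomial time. Consider partitions of time into intervals, each labeled with a type. Charge an interval $(i,j]$ of type $u$ its typed SSM value plus $(j-i-1)\Lambda(u,u)$. Charge $K+\Lambda(u,u')$ between consecutive intervals. Dynamic programming over cuts and types minimizes the total charge in polynomial time.

Since $K\ge0$, the sequence formed from the SSM answers costs at most its charge. The partition of an optimal sequence into runs has charge at most $C^*$. So the result is optimal.

(b) By Lemma 5, the pairs $(a_x,b_x)$ are nonsingular for $M_n^\circ$. Hence $\rho\ge2^w$, and Theorem 1(b) applies.

Given a 3-CNF formula, choose $n$ linear in its size so that each literal occurrence has its own bit among the $w$. That bit represents the value of the occurrence's variable. Let $c_1(a_x)=0$ if $x$ satisfies every clause. Let $c_2(b_y)=0$ if $y$ gives equal values to all occurrences of each variable. Let all other atemporal costs be $\infty$. By property 1,

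$$C^*\le M_n(a_{0^w},b_{0^w})$$

exactly when one string passes both tests, that is, when the formula is satisfiable. Membership in NP follows from property 3.

The clauses involve disjoint sets of bits, so a zero-cost state for either observation is easy to find. All such states for one observation have the same type. No state has finite cost for both observations. Thus typed SSM takes polynomial time. □

Replacing $\infty$ by a large finite cost preserves the hardness and keeps plain SSM efficient. Fern's hardness theorem therefore extends to every coupled model, already for two time steps.

**Example 4.** *The persistence constraint $\mathrm{ON}(x,y)\to\mathrm{ON}'(x,y)$, alone and with any nonzero weight, is coupled. The constraint $\mathrm{ON}(x,y)\wedge\mathrm{HELD}'(z)\to\mathbf{false}$ is not, because its violation count is the product of an old count and a new count.*

## 8 Related Work

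The SSM problem, the quadratic reduction for STMs, and the question of reductions for richer models are due to Fern [2005]. Equation (3) uses his decomposition by the last transition. He reports that pruning gives linearly many calls in his application. Theorem 1 shows that no pruning rule can guarantee this on large state spaces. Work on faster Viterbi decoding [Cairo *et al.*, 2016; Backurs and Tzamos, 2017] measures running time on explicit matrices, a different resource from ours.

Tropical rank is from Develin *et al.* [2005]. Lemma 1(a,b) is a form of the known link between unique optimal assignments and strong regularity [Butkovič and Hevery, 1985]. For Boolean compatibility matrices, Groenland *et al.* [2024] relate small representative sets to induced matchings, triangular submatrices and ordinary rank. Lemma 1(c), the parameter $\mu_\alpha$ and the rank argument in Example 2 are weighted relatives of those ideas.

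A single phase of Lemma 2 is a weighted analogue of the semi-ladder algorithm of Fabiański *et al.* [2019], and the random phase order is analyzed by backwards analysis [Seidel, 1993]. These works do not treat queries over time intervals, which are the source of the two ranks and of the square-root term. We have not determined whether the logarithmic factor in Theorem 1 is necessary.

Multistage optimization studies particular transition costs. Gupta *et al.* [2014] charge for changed elements in matroid bases and matchings. Kellerhals *et al.* [2021] require consecutive solutions to differ substantially, and reduce this problem to a colored static one by means of representative families. Example 2 is a soft version of their requirement. Finally, classifying problems by their expansion in homomorphism counts follows Curticapean *et al.* [2017], who did so for counting small subgraphs.

## References

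[Backurs and Tzamos, 2017] A. Backurs and C. Tzamos. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. In *ICML*, 2017.

[Butkovič and Hevery, 1985] P. Butkovič and F. Hevery. A condition for the strong regularity of matrices in the minimax algebra. *Discrete Applied Mathematics*, 11, 1985.

[Cairo *et al.*, 2016] M. Cairo, G. Farina, and R. Rizzi. Decoding hidden Markov models faster than Viterbi via online matrix-vector (max,+)-multiplication. In *AAAI*, 2016.

[Curticapean *et al.*, 2017] R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In *STOC*, 2017.

[Develin *et al.*, 2005] M. Develin, F. Santos, and B. Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.

[Fabiański *et al.*, 2019] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. In *STACS*, 2019.

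[Fern, 2005] A. Fern. A simple-transition model for relational sequences. In *IJCAI*, 2005.

[Groenland *et al.*, 2024] C. Groenland, I. Mannens, J. Nederlof, M. Piecyk, and P. Rzążewski. Towards tight bounds for the graph homomorphism problem parameterized by cutwidth via asymptotic rank parameters. arXiv:2312.03859.

[Gupta *et al.*, 2014] A. Gupta, K. Talwar, and U. Wieder. Changing bases: Multistage optimization for matroids and matchings. In *ICALP*, 2014.

[Kalyanasundaram and Schnitger, 1992] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

[Kellerhals *et al.*, 2021] L. Kellerhals, M. Renken, and P. Zschoche. Parameterized algorithms for diverse multistage problems. In *ESA*, 2021.

[Lovász, 1967] L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.

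[Seidel, 1993] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.
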